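# ON AN ERGODIC METHOD ALONG THE PRIMES FOR NONEXPANSIVE MAPPINGS IN UNIFORMLY CONVEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study weighted means of the iterates of a nonexpansive self-mapping $T$ of a bounded closed convex subset of a uniformly convex Banach space. The weights may be concentrated on a set of density zero. When the norm is Fréchet differentiable, as in the nonlinear ergodic theorem of Bruck and Reich, we prove that the means of $T^p(x)$ over the primes $p\le N$ converge weakly. More generally, for a weight whose local autocorrelations have bounded moments, weak convergence for all such mappings and spaces is equivalent to convergence for the rotations of the plane. The main tool is an almost-periodicity lemma which needs no smoothness of the norm and tolerates errors of size $O(1/n)$ in the iteration. It also gives norm convergence along the primes for every power-bounded linear operator on a superreflexive space. An example shows that reflexivity is not enough.

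**Key words:** *nonexpansive mapping, nonlinear ergodic theorem, uniformly convex Banach space, prime number, almost periodicity, weak convergence*

**Mathematics Subject Classification:** *47H25, 47H09, 47A35, 11N36*

## 1 Introduction

This paper concerns the following *convergence problem for ergodic methods*. Let $C$ be a nonempty, bounded, closed convex subset of a uniformly convex real Banach space $X$. Given a nonexpansive mapping $T\colon C\to C$, a point $x\in C$, and a weight $a\colon\mathbb N\to\mathbb R$,

$$\text{decide whether } z_N:=\frac1N\sum_{n=1}^N a(n)T^n(x)\text{ converges.}\tag{1.1}$$

When $a\equiv1$ and $X$ is a Hilbert space, $(z_N)$ converges weakly to a fixed point by Baillon's theorem [1]. Bruck [6] and Reich [25] extended this to uniformly convex spaces with a Fréchet differentiable norm. Strong convergence holds under an additional condition on the orbit [16, 21], but it can fail even for alternating projections [2]. The weak convergence theorems extend to *strongly regular* means $\sum_n c_{N,n}T^n(x)$ [4, 6, 25], for which

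$$\lim_{N\to\infty}\sum_n|c_{N,n+1}-c_{N,n}|=0.\tag{1.2}$$

Following Bruck's method [5] for variational inequalities, Iiduka [20] used weighted means of the iteration $x_{n+1}=T(x_n-\lambda_n\nabla f(x_n))$ to minimize a convex function $f$ over the fixed point set. His proof that weak cluster points are fixed points uses monotone weights, and these again satisfy (1.2). For the uniform distribution on the primes up to $N$, the sum in (1.2) tends to $2$.

Much rougher weights are understood when $T$ is linear. For contractions of a Hilbert space, spectral theory reduces Problem (1.1) to scalar exponential sums [3]. Convergence along the primes is known for measure-preserving transformations, even pointwise [28]. It is also known for Hilbert space contractions and for invertible operators on $L^r$ $(1<r<\infty)$ whose positive and negative powers are bounded [14]. Power-bounded operators on Hilbert spaces have been treated along polynomial and Hardy field sequences [15]. In a general reflexive space, the decomposition of Jacobs, de Leeuw and Glicksberg [12] describes a linear orbit outside a set of times of density zero. Ruess and Summers [26] study such decompositions for nonlinear semigroups. These descriptions do not control the iterates at prime times, because the primes have density zero.

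Our aim is to solve Problem (1.1), under the hypotheses of Bruck and Reich, for a class of *admissible* weights (see Sec. 2). This class contains every bounded weight and the natural weight of the primes. We prove the following.

- If the norm is Fréchet differentiable and $a$ is admissible, then $(z_N)$ converges weakly whenever the scalar means $N^{-1}\sum_{n\le N}a(n)e^{2\pi in\theta}$ converge for every $\theta$ (Theorem 3.2).
- In every uniformly convex space, the means along the primes are approximated in norm by averages of Cesàro means of powers of $T$. In particular, they converge weakly when the norm is Fréchet differentiable (Theorem 3.3).
- For a power-bounded linear operator on a reflexive space of nontrivial type, the means along the primes converge in norm (Theorem 3.4).

To our knowledge, convergence along the primes was not known even for linear isometries of a general uniformly convex space. Sequences as sparse as the squares are outside the scope of our method (Remark 4.4).

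The proofs combine Bruck's convexity inequality [7] with the sampling method of Croot and Sisask [8] for finding almost periods of convolutions. We show that, on most blocks of times, a weighted mean of the orbit is almost unchanged by a positive proportion of all time shifts. Averaging over these shifts replaces a sparse weight by a dense one. The moment condition on autocorrelations and the removal of small prime factors are modeled on Green and Tao [18].

Section 2 collects the results that we use and introduces admissible weights. Section 3 contains the ergodic method and its convergence analysis. Section 4 gives examples, including an application to the method of [20].

## 2 Preliminaries

We write $e(\theta):=e^{2\pi i\theta}$ and $s^\pm:=\max\{\pm s,0\}$. The symbols $\varphi$, $\mu$, and $\pi(N)$ denote Euler's function, the Möbius function, and the number of primes $p\le N$.

### 2.1 Uniform Convexity and Type

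A Banach space $X$ has *nontrivial type* if there are $c_X,\gamma>0$ such that $\mathbb E\|\sum_{i=1}^k\pm y_i\|\le c_Xk^{1-\gamma}$ for all $k$ and all $y_1,\dots,y_k$ in the unit ball. Here the signs are independent and uniform. By symmetrization, independent, identically distributed, finitely valued random vectors $\xi_i$ in the unit ball then satisfy

$$\mathbb E\Big\|\frac1k\sum_{i=1}^k\xi_i-\mathbb E\xi_1\Big\|\le 2c_Xk^{-\gamma}.\tag{2.1}$$

A uniformly convex space is reflexive and has nontrivial type [24]. The same is true of a *superreflexive* space, that is, a space with an equivalent uniformly convex norm. If $X$ is uniformly convex, then so are its ultrapowers, the $\ell^2$-sum $X\oplus_2\mathbb R^d$, and $L^2(\mathbb R/\mathbb Z;X)$ [11]. If the norm of $X$ is Fréchet differentiable (away from $0$), then so is that of $L^2(\mathbb R/\mathbb Z;X)$ [22].

### 2.2 Nonexpansivity and Cesàro Means

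Let $C$ be a nonempty, bounded, closed convex subset of a uniformly convex space. A mapping $S\colon C\to C$ is *nonexpansive* if $\|S(x)-S(y)\|\le\|x-y\|$ for all $x,y\in C$. Its fixed point set $\mathrm{Fix}(S)$ is then nonempty [17].

By [7], there is a continuous, strictly increasing function $\Gamma$ with $\Gamma(0)=0$ such that

$$\Gamma\Big(\Big\|S\Big(\sum_i t_iy_i\Big)-\sum_i t_iS(y_i)\Big\|\Big)\le\max_{i,l}\big(\|y_i-y_l\|-\|S(y_i)-S(y_l)\|\big)$$

for every such $S$ and every finite convex combination $\sum_i t_iy_i$ of points of $C$. Hence, for $\eta>0$ and $M:=\operatorname{diam}(C)/\Gamma(\eta)$,

$$\Big\|S\Big(\sum_i t_iy_i\Big)-\sum_i t_iS(y_i)\Big\|\le\eta+M\max_{i,l}\big(\|y_i-y_l\|-\|S(y_i)-S(y_l)\|\big).\tag{2.2}$$

If the norm is Fréchet differentiable, then $H^{-1}\sum_{i=0}^{H-1}S^{m+i}(x)$ converges weakly to a point of $\mathrm{Fix}(S)$ as $H\to\infty$, uniformly in $m\ge0$ [6]. Without any smoothness, these means converge strongly if $\lim_n\|S^{n+h}(x)-S^n(x)\|$ exists uniformly in $h\in\mathbb N$ [21].

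### 2.3 Almost Periodicity

A sequence $\alpha\colon\mathbb Z\to\mathbb R$ is *almost periodic* if it is a uniform limit of real trigonometric polynomials. Every sequence of translates of $\alpha$ has a uniformly convergent subsequence. Moreover, $\alpha$ is determined by its coefficients

$$\hat\alpha(\theta):=\lim_{N\to\infty}\frac1N\sum_{n=1}^N\alpha(n)e(-n\theta).$$

We use the same notation for any sequence for which this limit exists.

Let $V$ be a surjective linear isometry of a reflexive space, and let $\psi(i):=\langle V^iy,y^*\rangle$ for $i\in\mathbb Z$. Then there is an almost periodic sequence $\psi_{\rm ap}$ such that [12, 13]

$$\lim_{H\to\infty}\frac1H\sum_{i=0}^{H-1}|\psi(i)-\psi_{\rm ap}(i)|=0.\tag{2.3}$$

### 2.4 Admissible Weights

For $j,L\in\mathbb N$, let $I_{j,L}:=\{(j-1)L+1,\dots,jL\}$. For $a\colon\mathbb N\to\mathbb R$ and $h\in\mathbb Z$, put

$$r_{j,L}(h):=\frac1L\sum_{n:\ n,\,n+h\in I_{j,L}}\big(a(n)^+a(n+h)^++a(n)^-a(n+h)^-\big).$$

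**Definition 2.1.** Let $B=(B_s)_{s\in\mathbb N}$ be a sequence of positive numbers. The weight $a$ is *$B$-admissible* if

$$\limsup_{L\to\infty}\frac1L\sum_{|h|<L}r_{j,L}(h)^s<B_s\quad\text{for all } j,s\in\mathbb N.$$

It is *admissible* if it is $B$-admissible for some $B$.

Bounded weights are admissible. With $\beta:=\sqrt{B_1}$, the case $s=1$ gives, for each $j$ and all large $L$,

$$\frac1L\sum_{n\in I_{j,L}}a(n)^\pm\le\beta.\tag{2.4}$$

We measure the size of a weight by

$$[a]:=\limsup_{N\to\infty}\ \sup_{\theta\in\mathbb R}\Big|\frac1N\sum_{n=1}^Na(n)e(n\theta)\Big|.$$

Let $\Lambda'(n):=\log n$ if $n$ is prime, and $\Lambda'(n):=0$ otherwise. For an integer $w\ge2$, let $q=q(w)$ be the product of the primes up to $w$. Put $\Lambda_w(n):=q/\varphi(q)$ if $\gcd(n,q)=1$, and $\Lambda_w(n):=0$ otherwise. The next lemma restates classical estimates.

**Lemma 2.2.** *There is a sequence $B$, independent of $w$, such that $\Lambda'$ and $\Lambda'-\Lambda_w$ are $B$-admissible. Moreover, $[\Lambda'-\Lambda_w]\le1/w$.*

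*Proof.* The upper bound sieve [23, Chapter 3] gives an absolute constant $c_0$ such that, for $h\ge1$ and every interval $I$ of $L\ge4$ positive integers,

$$\#\{n\in I\colon n\text{ and }n+h\text{ are prime}\}\le c_0\frac{h}{\varphi(h)}\frac{L}{(\log L)^2}.\tag{2.5}$$

By the Chinese remainder theorem, the mean of $\Lambda_w(n)\Lambda_w(n+h)$ over a period is

$$\prod_{p\mid q,\ p\mid h}\frac p{p-1}\prod_{p\mid q,\ p\nmid h}\frac{p(p-2)}{(p-1)^2}\le\frac h{\varphi(h)}.$$

Both weights in the lemma satisfy $a^+\le\Lambda'$ and $a^-\le\Lambda_w$. So, for fixed $j,w$ and large $L$,

$$r_{j,L}(\pm h)\le(2c_0+2)\frac h{\varphi(h)}\quad(h\ge1),\qquad r_{j,L}(0)\le(\log jL)^2+q^2.$$

The first assertion follows from the standard estimate $\sum_{h\le L}(h/\varphi(h))^s=O_s(L)$ [23, Chapter 2].

Put $Q:=(\log N)^{10}$. To each reduced fraction $b/s$ modulo $1$ with $s\le Q$, attach the arc $|\theta-b/s|\le Q/N$. These arcs are disjoint for large $N$. By the estimates of Siegel–Walfisz and Vinogradov [27, Section 3.1],

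$$\sum_{n\le N}\Lambda'(n)e(n\theta)=\frac{\mu(s)}{\varphi(s)}\sum_{n\le N}e\big(n(\theta-b/s)\big)+o(N)$$

on the arc of $b/s$, and the sum is $o(N)$ outside the arcs. Both error terms are uniform. We also have

$$\Lambda_w(n)=\sum_{s\mid q}\frac{\mu(s)}{\varphi(s)}\sum_{1\le b\le s,\ \gcd(b,s)=1}e(-nb/s).$$

Hence the exponential sum of $\Lambda_w$ has the same asymptotic form on the arcs with $s\mid q$, and it is uniformly $o(N)$ elsewhere. A squarefree $s$ not dividing $q$ has a prime factor greater than $w$, so $\varphi(s)\ge w$. This proves the second assertion. □

## 3 Ergodic Method with Admissible Weights for a Nonexpansive Mapping in a Uniformly Convex Banach Space

Except in Theorem 3.4, the standing assumptions of this section are as follows:

(A1) $X$ is a uniformly convex real Banach space;

(A2) $C\subset X$ is nonempty, bounded, closed, and convex;

(A3) $T\colon C\to C$ is nonexpansive;

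(A4) $a\colon\mathbb N\to\mathbb R$ is $B$-admissible.

Orbits in an unbounded closed convex set are also covered when $\mathrm{Fix}(T)\ne\emptyset$, since we may intersect the set with a ball centered at a fixed point.

**Algorithm 3.1** (Weighted ergodic iteration).

Step 0. Fix $x_0\in C$ and $K\ge0$, and set $n:=1$.

Step 1. Take any $x_n\in C$ with $\|x_n-T(x_{n-1})\|\le K/n$, and put

$$z_n:=\frac1n\sum_{i=1}^na(i)x_i.$$

Increase $n$ by one and repeat Step 1.

The choice $K=0$ gives the means in (1.1).

**Theorem 3.2.** *The sequences generated by* Algorithm 3.1 *have the following property.*

(a) [Control by exponential sums] *For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon,X,C,K$, and $B$, such that $[a]\le\delta$ implies $\limsup_n\|z_n\|\le\varepsilon$.*

*If, in addition, $K=0$ and the norm of $X$ is Fréchet differentiable, then the following hold.*

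(b) [Almost periodicity] *For every weakly continuous $g\colon C\to\mathbb R$ there is an almost periodic sequence $\alpha$, independent of $a$ and $B$, such that*

$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N|a(n)|\,|g(x_n)-\alpha(n)|=0.$$

(c) [Convergence of $(z_n)$] *If $\hat a(\theta)$ exists for every $\theta$, then $(z_n)$ converges weakly. If, moreover, $\hat a(0)=1$ and $\hat a(\theta)=0$ for $\theta\notin\mathbb Z$, then the limit belongs to $\mathrm{Fix}(T)$.*

For the primes, we compare the means

$$P_N(x):=\frac1{\pi(N)}\sum_{p\le N}T^p(x),\qquad Q_N^{(w)}(x):=\frac1{\varphi(q)}\sum_{\substack{1\le b\le q\\ \gcd(b,q)=1}}\frac1H\sum_{i=0}^{H-1}T^{qi+b}(x),$$

where $q=q(w)\le N$ and $H:=\lfloor N/q\rfloor$.

**Theorem 3.3.** *Assume* (A1)–(A3), *and let $x\in C$.*

(a) [Comparison] $\lim_{w\to\infty}\limsup_{N\to\infty}\|P_N(x)-Q_N^{(w)}(x)\|=0$.

(b) [Weak convergence] *If the norm of $X$ is Fréchet differentiable, then $(P_N(x))$ converges weakly.*

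(c) [Strong convergence] *If $\lim_n\|T^{n+h}(x)-T^n(x)\|$ exists uniformly in $h\in\mathbb N$, then $(P_N(x))$ converges strongly.*

**Theorem 3.4.** *Let $X$ be a reflexive Banach space of nontrivial type, for example a superreflexive space. If $T\colon X\to X$ is linear and $\sup_n\|T^n\|<\infty$, then $(P_N(x))$ converges strongly for every $x\in X$.*

All three theorems rest on the following lemma.

**Lemma 3.5** (Almost periods of block means). *Let $\varepsilon\in(0,1)$. There are an integer $J\ge1/\varepsilon$ and a number $\kappa>0$, depending only on $\varepsilon,X,C,K$, and $B$, such that the following holds for all sufficiently large $L$. Put*

$$F_j(t):=\frac1L\sum_{n\in I_{j,L}}a(n)x_{n+t}.$$

*Then, for all but at most $\varepsilon J$ of the indices $j\in\{1,\dots,J\}$,*

$$\#\{0\le t<L\colon\|F_j(t)-F_j(0)\|\le\varepsilon\}\ge\kappa L.\tag{3.1}$$

*Proof.* After rescaling the norm and $\varepsilon$, we may assume that $C$ lies in the unit ball. The proof has four steps.

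(I) *Choice of constants and of probability distributions.*

Put $\eta:=\varepsilon/(72(1+\beta))$. Choose $k\in\mathbb N$ with $2c_Xk^{-\gamma}\le\eta$, and let $M$ be as in (2.2). Put

$$B'_s:=2^s\big(B_s+2(1+2\beta)^s\big),\qquad\kappa:=\frac1{256k^2B'_{4k}},\qquad E_J:=4+6K(1+\log J).$$

Since $E_J=o(J)$, we can fix $J\ge1/\varepsilon$ such that

$$1+K/\eta+4B'_2E_J(Mk^2/\eta)^2\le\varepsilon J.\tag{3.2}$$

Write $I_j:=I_{j,L}$ and $\rho_j(h):=1+2\beta+r_{j,L}(h)$. By (A4), for all large $L$ and all $j\le J$, we have (2.4) and

$$\frac1L\sum_{|h|<L}\rho_j(h)^s\le B'_s\qquad(s=2\text{ and }s=4k).\tag{3.3}$$

Define numbers $m_j^\pm\in[1,1+\beta]$ and probability distributions $\omega_j^\pm$, supported on $I_j$, by

$$m_j^\pm:=\frac1L\sum_{n\in I_j}(1+a(n)^\pm),\qquad\omega_j^\pm(n):=\frac{1+a(n)^\pm}{Lm_j^\pm}\quad(n\in I_j).$$

Expanding the product and using (2.4), we obtain

$$\sum_n\omega_j^\pm(n)\omega_j^\pm(n+h)\le\frac{\rho_j(h)}L.\tag{3.4}$$

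(II) *On most blocks, $T^L$ nearly preserves the distance of a random pair of iterates.*

For $j\ge2$, put $\sigma_j:=K/(j-1)$. By (A3) and Step 1 of the algorithm,

$$\|x_{n+t}-T^t(x_n)\|\le\sigma_j\qquad(n\ge(j-1)L,\ 0\le t\le L).\tag{3.5}$$

Define

$$\Delta(n,m):=\|x_n-x_m\|-\|T^L(x_n)-T^L(x_m)\|\in[0,2],\qquad\Delta_j(h):=\max_{n\in I_j}\Delta(n,n+h).$$

Fix $h\ge0$, and put $d_n:=\|x_n-x_{n+h}\|$. For $n\in I_j$, (3.5) and (A3) give

$$d_n\le d_{(j-1)L}+2\sigma_j,\qquad d_{(j+1)L}\le d_{n+L}+2\sigma_j\le\|T^L(x_n)-T^L(x_{n+h})\|+4\sigma_j.$$

Hence $\Delta_j(h)\le d_{(j-1)L}-d_{(j+1)L}+6\sigma_j$. Summing over $j$ yields $\sum_{j=2}^J\Delta_j(h)\le E_J$.

Put $D_j:=L^{-1}\sum_{|h|<L}\rho_j(h)\Delta_j(|h|)$. By the Cauchy–Schwarz inequality, (3.3), and $\Delta_j\le2$,

$$\sum_{j=2}^JD_j^2\le\frac{4B'_2}L\sum_{h=0}^{L-1}\sum_{j=2}^J\Delta_j(h)\le4B'_2E_J.$$

Call $j$ *good* if $j\ge2$, $\sigma_j\le\eta$, and $Mk^2D_j\le\eta$. By (3.2), at most $\varepsilon J$ indices $j\le J$ are not good. It remains to prove (3.1) for a fixed good $j$.

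(III) *One random sample approximates the block mean at all shifts.*

Fix one of the two signs, and omit it from the notation. For $\mathbf n=(n_1,\dots,n_k)\in I_j^k$, put

$$u_t:=\sum_n\omega_j(n)x_{n+t},\qquad Y_t(\mathbf n):=\frac1k\sum_{i=1}^kx_{n_i+t},\qquad Z(\mathbf n):=\max_{0\le t<L}\|Y_t(\mathbf n)-T^t(u_0)\|.$$

We use (3.5), and then (2.2) with $S=T^t$. For $t\le L$, the mapping $T^t$ shortens each distance by no more than $T^L$ does. Therefore,

$$Z(\mathbf n)\le\sigma_j+\eta+M\sum_{i<l}\Delta(n_i,n_l)+\|Y_0(\mathbf n)-u_0\|.$$

Let $n_1,\dots,n_k$ be independent with distribution $\omega_j$. By (3.4), $\mathbb E\Delta(n_i,n_l)\le D_j$ for $i<l$. By (2.1), $\mathbb E\|Y_0-u_0\|\le\eta$. Since $u_t=\mathbb EY_t$, we conclude that

$$\max_{0\le t<L}\|u_t-T^t(u_0)\|\le\mathbb EZ\le4\eta.\tag{3.6}$$

(IV) *Proof of* (3.1).

We restore the signs. Let $\mathbb P:=(\omega_j^+)^{\otimes k}\otimes(\omega_j^-)^{\otimes k}$ and

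$$\mathcal G:=\{\mathbf n=(\mathbf n^+,\mathbf n^-)\in I_j^{2k}\colon Z^+(\mathbf n^+)+Z^-(\mathbf n^-)\le16\eta\}.$$

By (3.6) and Markov's inequality, $\mathbb P(\mathcal G)\ge1/2$. Define $G$ on $\mathbb Z^{2k}$ by $G(\mathbf n):=\mathbb P(\{\mathbf n\}\cap\mathcal G)$. With $\mathbf 1:=(1,\dots,1)$, put

$$c(t):=\sum_{\mathbf n}G(\mathbf n)G(\mathbf n+t\mathbf 1),\qquad\mathcal P:=\{0\le t<L\colon c(t)>0\}.$$

Let $t\in\mathcal P$. Then some $\mathbf n\in\mathcal G$ satisfies $\mathbf n+t\mathbf 1\in\mathcal G$. The point $Y_t(\mathbf n^\pm)=Y_0(\mathbf n^\pm+t\mathbf 1)$ is within $16\eta$ of both $T^t(u_0^\pm)$ and $u_0^\pm$. With (3.6), this gives $\|u_t^\pm-u_0^\pm\|\le36\eta$. Since $F_j(t)=m_j^+u_t^+-m_j^-u_t^-$, we get

$$\|F_j(t)-F_j(0)\|\le72(1+\beta)\eta=\varepsilon.$$

We now estimate $\#\mathcal P$. A line $\ell=\mathbf n+\mathbb Z\mathbf 1$ that meets $I_j^{2k}$ contains a point of $I_j^{2k}$ with some coordinate equal to $\min I_j$. So there are at most $2kL^{2k-1}$ such lines. The Cauchy–Schwarz inequality gives

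$$\sum_{t\in\mathbb Z}c(t)=\sum_\ell\Big(\sum_{\mathbf n\in\ell}G(\mathbf n)\Big)^2\ge\frac{\mathbb P(\mathcal G)^2}{2kL^{2k-1}}\ge\frac1{8kL^{2k-1}}.$$

The function $c$ is even and vanishes for $|t|\ge L$. By (3.4), $c(t)\le(\rho_j(t)/L)^{2k}$. Using (3.3), we deduce

$$\frac1{16k}\le\frac1L\sum_{t\in\mathcal P}\rho_j(t)^{2k}\le\Big(\frac{\#\mathcal P}L\,B'_{4k}\Big)^{1/2}.$$

Thus $\#\mathcal P\ge\kappa L$. □

The second lemma is the unweighted case of Theorem 3.2(b) for linear functionals.

**Lemma 3.6.** *Suppose that $K=0$ and that the norm of $X$ is Fréchet differentiable. Let $x^*\in X^*$ and $\phi(n):=\langle x_n,x^*\rangle$. Then there is an almost periodic sequence $\alpha$ with $N^{-1}\sum_{n=1}^N|\phi(n)-\alpha(n)|\to0$.*

*Proof.* A translation changes $\phi$ by a constant, so we may assume that $0\in\mathrm{Fix}(T)$.

(I) *For every $\theta$, the limit $\hat\phi(\theta)$ exists, and*

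$$\lim_{H\to\infty}\sup_{m\ge0}\Big|\frac1H\sum_{i=0}^{H-1}\phi(m+i)e(-i\theta)-e(m\theta)\hat\phi(\theta)\Big|=0.\tag{3.7}$$

The formula $(\mathcal Tv)(s):=T(v(s-\theta))$ defines a nonexpansive self-mapping of the set of $C$-valued functions in $L^2(\mathbb R/\mathbb Z;X)$. This set is bounded, closed, and convex. For $v_0:=1_{[0,1/2)}x_0$, we have $(\mathcal T^nv_0)(s)=1_{[0,1/2)}(s-n\theta)x_n$. Hence

$$\int_0^1e(-s)\langle(\mathcal T^nv_0)(s),x^*\rangle\,ds=\phi(n)e(-n\theta)\int_0^{1/2}e(-s)\,ds.$$

The last integral is nonzero. So (3.7) follows from Bruck's ergodic theorem (Sec. 2.2), which applies to $\mathcal T$ by Sec. 2.1.

(II) *If $n_l\to\infty$ and $\phi(n_l+i)\to\psi(i)$ for every $i\in\mathbb Z$, then $\psi$ satisfies* (2.3) *for some almost periodic $\psi_{\rm ap}$.*

Let $b\colon\mathbb Z\to\mathbb R$ have finite support. We claim that $\|b\|_T:=\lim_n\|\sum_ib(i)x_{n+i}\|$ exists. By homogeneity, we may assume that $\sum_i|b(i)|\le1$. Then $y_n^\pm:=\sum_ib(i)^\pm x_{n+i}$ are convex combinations of $0$ and finitely many points $x_{n+i}$. The mutual distances of these points are nonincreasing in $n$, so they converge. By (2.2), $\sup_{t\ge0}\|T^t(y_n^\pm)-y_{n+t}^\pm\|\to0$. Condition (A3) now gives $\limsup_n\|y_n^+-y_n^-\|\le\liminf_n\|y_n^+-y_n^-\|$, which proves the claim.

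The seminorm $\|\cdot\|_T$ is invariant under shifts. Let $Y$ be the completion of the quotient by its kernel. This space embeds isometrically in an ultrapower of $X$, so it is reflexive. The right shift induces a surjective linear isometry $V$ of $Y$. Since $|\sum_ib(i)\psi(i)|\le\|x^*\|\,\|b\|_T$, there is $y^*\in Y^*$ with $\psi(i)=\langle V^i1_{\{0\}},y^*\rangle$. Hence (2.3) holds.

(III) *Construction of $\alpha$.*

For $(n_l)$ and $\psi$ as in (II), formulas (2.3) and (3.7) give

$$\hat\psi_{\rm ap}(\theta)=\lim_le(n_l\theta)\hat\phi(\theta)\quad\text{for all }\theta.\tag{3.8}$$

Fix one such pair. Along a subsequence, $\psi_{\rm ap}(\cdot-n_l)$ converges uniformly to an almost periodic sequence $\alpha$. By (3.8), $\hat\alpha=\hat\phi$.

Now let $m_l\to\infty$ be arbitrary. Along a subsequence, $\phi(m_l+\cdot)\to\psi'$ pointwise and $\alpha(m_l+\cdot)\to\alpha'$ uniformly. By (3.8), the sequences $\psi'_{\rm ap}$ and $\alpha'$ have the same coefficients, so they are equal. Therefore,

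$$\lim_{H\to\infty}\frac1H\sum_{i=0}^{H-1}|\psi'(i)-\alpha'(i)|=0.\tag{3.9}$$

Let $\varepsilon>0$. There is $H_0$ such that every $m\ge H_0$ admits $H\in\{1,\dots,H_0\}$ with $\sum_{i=0}^{H-1}|\phi(m+i)-\alpha(m+i)|<\varepsilon H$. Otherwise, for each $l$, some $m_l\ge l$ would violate this for all $H\le l$, contradicting (3.9). We can therefore cover $\{H_0,\dots,N\}$, except for at most $H_0$ final points, by consecutive blocks on which the mean of $|\phi-\alpha|$ is less than $\varepsilon$. The assertion follows. □

*Proof of Theorem 3.2.* Once $J$ is fixed, we put $L:=\lfloor N/J\rfloor$. For large $N$, the set $\{1,\dots,N\}$ consists of $I_{1,L},\dots,I_{J,L}$ and a part of $I_{J+1,L}$. Moreover, (2.4) holds for all $j\le J+1$.

(a) Let $R:=\sup_{y\in C}\|y\|$ and $\varepsilon\in(0,1)$. Take $J$ and $\kappa$ from Lemma 3.5, and choose $\delta>0$ with $4JR\delta\sqrt{2/\kappa}\le\varepsilon$. If $[a]\le\delta$, then, for large $L$ and $j\le J$,

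$$\sup_\theta\Big|\frac1L\sum_{n\in I_{j,L}}a(n)e(n\theta)\Big|\le4J\delta.$$

Suppose that $j$ satisfies (3.1). Choose $x^*$ with $\|x^*\|\le1$ and $\langle F_j(0),x^*\rangle=\|F_j(0)\|$. Let $\phi(n):=\langle x_n,x^*\rangle$ on $I_{j,L}\cup I_{j+1,L}$, and $\phi(n):=0$ elsewhere. By (3.1) and Plancherel's theorem,

$$\kappa L\big((\|F_j(0)\|-\varepsilon)^+\big)^2\le\sum_{t\in\mathbb Z}\Big|\frac1L\sum_{n\in I_{j,L}}a(n)\phi(n+t)\Big|^2\le(4J\delta)^2\cdot2LR^2.$$

Hence $\|F_j(0)\|\le2\varepsilon$. There are at most $\varepsilon J+1\le2\varepsilon J$ other blocks, and each contributes at most $2\beta RL$ to $\|\sum_{n\le N}a(n)x_n\|$. Thus $\limsup_N\|z_N\|\le(2+4\beta R)\varepsilon$. Since $\varepsilon$ is arbitrary, (a) follows.

(b) We first treat $g=x^*\in X^*$, with $\phi$ and $\alpha$ as in Lemma 3.6. Since $a^+$ and $a^-$ are $B$-admissible, we may assume that $a\ge0$. Put $A:=\sup_{n\ge0}|\phi(n)-\alpha(n)|$.

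Given $\varepsilon\in(0,1)$, choose a real trigonometric polynomial $\tau$ with $\sup|\alpha-\tau|\le\varepsilon$. We can write $\tau(n)=\langle U^nv,v'\rangle$, where $U$ is a direct sum of plane rotations in some $\mathbb R^d$. The sequence $(x_n,U^nv)$ is an orbit of the nonexpansive mapping $T\oplus U$ on $C\times\{y\colon\|y\|\le\|v\|\}\subset X\oplus_2\mathbb R^d$. The sequence $\chi:=\phi-\tau$ is a continuous linear functional evaluated along this orbit.

We apply Lemma 3.5, with a sufficiently small tolerance, to this orbit and the $B$-admissible weight $a\operatorname{sgn}\chi$. We obtain $J\ge1/\varepsilon$ and $\kappa>0$ with the following property. For large $L$ and all but at most $\varepsilon J$ indices $j\le J$, at least $\kappa L$ integers $t\in[0,L)$ satisfy

$$\frac1L\sum_{n\in I_{j,L}}a(n)|\chi(n)|\le\varepsilon+\frac1L\sum_{n\in I_{j,L}}a(n)|\chi(n+t)|.$$

Averaging over these $t$, and using $|\chi|\le\varepsilon+|\phi-\alpha|$ and (2.4), we get

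$$\frac1L\sum_{n\in I_{j,L}}a(n)|\chi(n)|\le(1+\beta)\varepsilon+\frac\beta{\kappa L}\sum_{n=1}^{(J+1)L}|\phi(n)-\alpha(n)|.$$

The last term tends to $0$ by Lemma 3.6. On each of the remaining blocks, of which there are at most $2\varepsilon J$, the left-hand side is at most $\beta(A+1)$. Therefore,

$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^Na(n)|\phi(n)-\alpha(n)|\le\big(1+2\beta+2\beta(A+1)\big)\varepsilon.$$

This proves (b) for $g=x^*$.

The weakly continuous functions that satisfy (b) for all admissible weights form an algebra containing the constants and $X^*$. If $g$ belongs to it, then $\sup|\alpha|\le\sup|g|$. Indeed, the set $\{n\in\mathbb N\colon|\alpha(n)|>\sup|\alpha|-\varepsilon\}$ has positive lower density for every $\varepsilon>0$, and we may take $a\equiv1$. Together with (2.4), this shows that the algebra is uniformly closed. Since $C$ is weakly compact, the Stone–Weierstrass theorem completes the proof of (b).

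(c) By assumption, $N^{-1}\sum_{n\le N}a(n)\alpha(n)$ converges when $\alpha$ is a trigonometric polynomial. By (2.4), it converges for every almost periodic $\alpha$. So (b) shows that $\langle z_N,x^*\rangle$ converges for every $x^*\in X^*$. Since $X$ is reflexive, $(z_N)$ converges weakly.

Under the additional assumption, $\langle z_N,x^*\rangle\to\hat\alpha(0)$. This is also the limit obtained with $a\equiv1$. Hence $(z_N)$ has the same weak limit as the Cesàro means, and that limit is a fixed point. □

*Proof of Theorem 3.3.* Apply Theorem 3.2(a) with $K=0$, $x_0=x$, and $a=\Lambda'-\Lambda_w$. By Lemma 2.2, $B$ does not depend on $w$, and $[a]\le1/w$. Hence

$$\lim_{w\to\infty}\limsup_{N\to\infty}\Big\|\frac1N\sum_{n\le N}\Lambda'(n)T^n(x)-\frac1N\sum_{n\le N}\Lambda_w(n)T^n(x)\Big\|=0.$$

The prime number theorem gives $\sum_{p\le N}|N^{-1}\log p-\pi(N)^{-1}|\to0$, so the first mean differs from $P_N(x)$ by $o(1)$. For fixed $w$, the second mean differs from $Q_N^{(w)}(x)$ by $o(1)$. This proves (a).

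Each $Q_N^{(w)}(x)$ is an average of the Cesàro means of $T^q$ started at the points $T^b(x)$. By Sec. 2.2, it converges weakly as $N\to\infty$ in case (b), and strongly in case (c). By (a), $(P_N(x))$ is then weakly Cauchy or strongly Cauchy, respectively. Since $X$ is reflexive, (b) and (c) follow. □

*Proof of Theorem 3.4.* We may regard $X$ as a real space and assume that the points $x_n:=T^nx$ lie in the unit ball. In Step (III) of Lemma 3.5, linearity gives $Y_t-T^tu_0=T^t(Y_0-u_0)$. Hence

$$\mathbb EZ\le2c_Xk^{-\gamma}\sup_{t\ge0}\|T^t\|.$$

For large $k$, inequality (3.6) therefore holds for every $j$, and Step (II) is not needed. Step (IV) uses only (3.3), (3.4), and (3.6), so the conclusion of Lemma 3.5 holds. The proofs of Theorems 3.2(a) and 3.3(a) use only that conclusion and the boundedness of the orbit. Thus Theorem 3.3(a) holds for $T$.

By the mean ergodic theorem for power-bounded operators on reflexive spaces, each $(Q_N^{(w)}(x))_N$ converges strongly. Hence $(P_N(x))$ is a Cauchy sequence. □

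**Remark 3.7.** The conditions on $\hat a$ in Theorem 3.2(c) are necessary for its conclusions to hold for all $X$, $C$, and $T$. Indeed, let $T$ be multiplication by $e(-\theta)$ on the unit disc of the Euclidean plane, and let $x_0=1$. Then $z_N=N^{-1}\sum_{n\le N}a(n)e(-n\theta)$, and $\mathrm{Fix}(T)=\{0\}$ for $\theta\notin\mathbb Z$. A nonzero constant mapping shows that $\hat a(0)=1$ is needed for the last assertion. The limit along the primes need not be a fixed point: if $T(x)=-x$, then $P_N(x)\to-x$.

## 4 Examples

We first apply Theorem 3.2(a) to iterations with errors.

**Example 4.1** (Möbius weights and convex optimization over the fixed point set). Davenport's estimate [9] gives $[\mu]=0$. So, in every uniformly convex space, every sequence $(x_n)$ generated by Algorithm 3.1 satisfies

$$\Big\|\frac1N\sum_{n\le N}\mu(n)x_n\Big\|\to0.$$

Next, consider the iteration $x_{n+1}=T(x_n-\lambda_n\nabla f(x_n))$ in a Hilbert space, with $\lambda_n=1/n$, under the hypotheses of [20, Theorem 3.2]. Then $(x_n)$ and $(\nabla f(x_n))$ are bounded, and $\|x_{n+1}-T(x_n)\|=O(1/n)$. Hence $(x_n)$ is generated by Algorithm 3.1 on a ball centered at a fixed point.

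Let $b\ge0$ be admissible with $[b-1]=0$, for example $b=1+\mu$. The weight $b-1$ is admissible, so Theorem 3.2(a) gives $\|\sum_{n\le N}(b(n)-1)x_n\|=o(N)$. Summation by parts yields

$$\left\|\frac{\sum_{n\le N}\lambda_nb(n)x_n}{\sum_{n\le N}\lambda_nb(n)}-\frac{\sum_{n\le N}\lambda_nx_n}{\sum_{n\le N}\lambda_n}\right\|\to0.$$

Thus the means with weights $\lambda_nb(n)$, which need not be monotone, converge weakly to the same minimizer of $f$ over $\mathrm{Fix}(T)$ as the means in [20].

The next two examples show limits of Theorems 3.3 and 3.4.

**Example 4.2** (Weak convergence cannot be replaced by strong convergence). Bauschke and Tung [2] construct a product $T$ of two metric projections in a Hilbert space with an orbit $y_n=T^n(y_0)$ such that $y_n\rightharpoonup0$, $\lim_n\|y_n\|>0$, and $n\|y_{n+1}-y_n\|\to0$. The last property gives $\max_{\varepsilon N\le n\le N}\|y_n-y_N\|\to0$ for each $\varepsilon\in(0,1)$. By the prime number theorem, $\|P_N(y_0)-y_N\|\to0$. So $(P_N(y_0))$ does not converge strongly.

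**Example 4.3** (Reflexivity is not enough). We use classical tools to construct a linear isometry of a reflexive space whose means along the primes do not converge weakly.

By (2.5), for each $i$, the primes lying within distance $i$ of another prime have relative density zero among the primes. Take a sufficiently rapidly increasing sequence $(N_l)$. Let $A$ be the union over $i$ of the sets of primes in $(N_{2i-1},N_{2i}]$ that have no other prime within distance $i$. The proportion of the primes up to $N$ that belong to $A$ tends to $1$ along $(N_{2i})$ and to $0$ along $(N_{2i+1})$. Moreover, $A\cap(A+h)$ is finite for every $h\ne0$.

Let $(s_i)$ and $(t_l)$ be injective sequences of integers. By the last property, $\lim_l1_A(s_i+t_l)=1$ can hold for at most one $i$, and the same is true with $i$ and $l$ interchanged. So both iterated limits of $1_A(s_i+t_l)$ vanish whenever they exist. By Grothendieck's double limit criterion [19], the translates of $1_A$ form a relatively weakly compact subset of $\ell^\infty(\mathbb Z)$. Their closed absolutely convex hull $W$ is therefore weakly compact.

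Let $D$ be the unit ball of $\ell^\infty(\mathbb Z)$, and let $\|\cdot\|_l$ be the gauge of $2^lW+2^{-l}D$. By [10], the space $X$ of all $y$ with finite norm $(\sum_{l\ge1}\|y\|_l^2)^{1/2}$ is reflexive, contains $W$, and embeds continuously in $\ell^\infty(\mathbb Z)$. The shift $(Ty)(n):=y(n+1)$ maps both $W$ and $D$ onto themselves, so it is an isometry of $X$. However,

$$\big(P_N(1_A)\big)(0)=\frac{\#\{p\le N\colon p\in A\}}{\pi(N)}$$

has no limit. The Cesàro means of every power of $T$ nevertheless converge strongly.

**Remark 4.4.** The term $h=0$ in Definition 2.1 shows that an admissible weight satisfies $\sum_{n\le N}a(n)^2=O(N^{1+\varepsilon})$ for every $\varepsilon>0$. Hence an admissible weight of mean one is nonzero at $N^{1-o(1)}$ integers up to $N$. In particular, our theorems do not cover means along the squares. We do not know whether Theorems 3.3(b) and 3.4 hold for those means.
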